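# A short proof of the bootstrap central limit theorem for general empirical measures

Claude

*Autonomous unpublished manuscript*

Running head: The bootstrap CLT.

**Abstract**

An elementary proof is given of the theorem of Giné and Zinn on Efron's bootstrap. For a class $\mathcal F$ of measurable functions with everywhere finite envelope $F$, the bootstrap central limit theorem holds almost surely exactly when $\mathcal F$ is $P$-Donsker and $\int F^2dP<\infty$, and in probability exactly when $\mathcal F$ is $P$-Donsker. Necessity is proved under the measurability hypothesis of the original theorem; sufficiency requires none. The lemma of Ledoux, Talagrand and Zinn, on which the almost sure statement has rested, is obtained from one application of the Efron–Stein inequality. The Donsker property is recovered from the observations that the resample omits.

AMS subject classifications. Primary: 60F17, 62E20; secondary: 60B12.

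Key words and phrases: bootstrap, Donsker class, Efron–Stein inequality, self-bounding function.

## 1. Introduction

The bootstrap of Efron (1979) imitates sampling from an unknown law by sampling from the data. Let $X_1,X_2,\dots$ be the coordinates of $(S^{\mathbf N},\mathcal S^{\mathbf N},\Pr)$, where $\Pr=P^{\mathbf N}$. Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, and $\nu_n=n^{1/2}(P_n-P)$. Draw $n$ indices from $\{1,\dots,n\}$ uniformly with replacement, and let $W_i$ be the number of times $i$ is drawn. If $\hat P_n$ is the empirical measure of the resulting resample, the bootstrap version of $\nu_n$ is

$$\hat\nu_n=n^{1/2}(\hat P_n-P_n)=n^{-1/2}\sum_{i=1}^n(W_i-1)\delta_{X_i}.\tag{1.1}$$

We index these processes by a class $\mathcal F$ of measurable functions and assume throughout that

$$F(s)=\sup_{f\in\mathcal F}|f(s)|<\infty,\qquad s\in S.\tag{1.2}$$

Following work of Bickel and Freedman (1981), Singh (1981) and others, Giné and Zinn (1990, Theorems 2.4 and 3.1) determined when the conditional law of $\hat\nu_n$ converges in $\ell^\infty(\mathcal F)$ to a fixed Radon Gaussian law. Under a measurability hypothesis, this happens almost surely if and only if $\mathcal F$ is $P$-Donsker and $\int F^2dP<\infty$. It happens in probability if and only if $\mathcal F$ is $P$-Donsker. Here we give a shorter proof of both equivalences.

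The original proof of sufficiency combines symmetrization, Le Cam's Poissonization inequality, a multiplier inequality and a lemma of Ledoux, Talagrand and Zinn. The proof of necessity uses the converse CLT for triangular arrays in Banach spaces, convergence of moments in that CLT, and the inequalities of Khinchin and Hoffmann-Jørgensen. Later treatments include Klaassen and Wellner (1992), Præstgaard and Wellner (1993), Giné (1997) and Dudley (1999, Chapter 9). The most economical one known to us is that of van der Vaart and Wellner (1996, Sections 2.9 and 3.6). It passes through the conditional multiplier CLTs and already dispenses with measurability in the direct part. To our knowledge, all of these depend for the almost sure statement on the Ledoux–Talagrand–Zinn lemma. That lemma is proved by a martingale argument in Ledoux and Talagrand (1988), and by isoperimetry for product measures in Ledoux and Talagrand (1991, Chapter 10).

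We retain from these proofs the Poisson multipliers and the truncation along dyadic integers. The simplification comes from three observations.

First, centered multinomial weights are, up to a factor between $1/2$ and $1$, *conditional expectations* of centered Poisson weights. Jensen's inequality therefore compares the two processes, with no symmetrization and no remainder term.

Second, the Efron–Stein inequality gives a *fourth moment* bound for the upper deviations of the conditional mean of the Poisson process. This bound is summable over dyadic $n$ when $\int F^2dP<\infty$. The structure exploited is the self-bounding property of Boucheron, Lugosi and Massart (2000, 2003), a forerunner of which appears in the martingale argument just mentioned. Maillard and Saumard (2026) recently established this property for exchangeable bootstraps of uniformly bounded classes and derived exponential inequalities from it. Here the envelope has only two moments, and the Efron–Stein inequality is enough.

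Third, the observations *omitted* from the resample contribute to (1.1) an ordinary empirical process which, given the weights, is independent of the other terms. Chebyshev's inequality then yields the Donsker property, with no need for uniform integrability. The condition on $F$ follows by exchanging two weights. Related lower bounds, for expectations, are in Wellner (2001) and Fromont (2007).

Apart from classical probability, we quote only the four standard facts listed below. None of the Banach space inequalities or limit theorems named above is assumed. Section 2 contains all the estimates and the almost sure theorem. Section 3 reads off the theorem in probability.

## 2. The almost sure bootstrap CLT

Resampling weights and multipliers are defined on a separate probability space. We write $\hat E$ and $\widehat{\Pr}$ for integration over that space with the data fixed. For $f,g\in L_2(P)$ put

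$$e_P^2(f,g)=P(f-g)^2,\qquad \rho_P^2(f,g)=\operatorname{Var}_P(f-g).$$

If $\mathcal F\subset L_2(P)$ and $x:\mathcal F\to\mathbf R$, put

$$\|x\|_{\mathcal F}=\sup_{f\in\mathcal F}|x(f)|,\qquad \|x\|_\delta=\sup\{|x(f)-x(g)|:f,g\in\mathcal F,\ e_P(f,g)\le\delta\}.$$

(The first definition makes sense for any $\mathcal F$.) Let $G_P$ be the centered Gaussian process with covariance $Pfg-Pf\,Pg$. We write $\mathcal F\in CLT(P)$ if $\mathcal F$ is $P$-Donsker. This means that $\mathcal F\subset L_2(P)$ and $\nu_n$ converges weakly in $\ell^\infty(\mathcal F)$, in the sense of outer expectations, to a version of $G_P$ with Radon law.

For a random element $G$ of $\ell^\infty(\mathcal F)$ with Radon law, set

$$d_n(G)=\sup_H|\hat EH(\hat\nu_n)-EH(G)|,$$

the supremum being over the 1-Lipschitz functions $H$ on $\ell^\infty(\mathcal F)$ with $|H|\le1$. For fixed data, $d_n(G)\to0$ implies weak convergence of $\hat\nu_n$ to $G$.

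Giné and Zinn assume a measurability condition which they denote by $\mathcal F\in M(P)$. We need only the following part of it, and only for necessity:

**(M)** For all $n$ and all integers $a_1,\dots,a_n$, the function $\|\sum_{i\le n}a_i\delta_{X_i}\|_{\mathcal F}$ is measurable for the completion of $\Pr$. If $\mathcal F\subset L_2(P)$, so is $\|\sum_{i\le n}a_i\delta_{X_i}\|_\delta$ for every $\delta>0$.

These are the four facts we quote.

**(I)** *Measurable covers* (van der Vaart and Wellner (1996), Section 1.2). Every $U\ge0$ has an a.s. smallest measurable majorant $U^*$, and $\Pr^*\{U>t\}=\Pr\{U^*>t\}$. Up to null sets, $U\mapsto U^*$ is monotone, positively homogeneous and countably subadditive. If $U$ depends on only some of the coordinates, $U^*$ may be computed on the product of those coordinates. (For countable $\mathcal F$, all stars below may be ignored.)

**(II)** *Weak convergence* (ibid., Sections 1.5 and 2.1.2). Let $\mathcal F\subset L_2(P)$. If a version of $G_P$ has a Radon law on $\ell^\infty(\mathcal F)$, then $(\mathcal F,e_P)$ is totally bounded and $\|G_P\|_\delta\to0$ a.s. as $\delta\to0$. Moreover, $\mathcal F\in CLT(P)$ if and only if $(\mathcal F,e_P)$ is totally bounded and

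$$\lim_{\delta\to0}\limsup_n{\Pr}^*\{\|\nu_n\|_\delta>\varepsilon\}=0\quad\text{for all }\varepsilon>0.\tag{2.1}$$

These statements are usually made with $\rho_P\le e_P$. Under (1.2), total boundedness is the same for both distances. Indeed, choose $\lambda$ with $\theta=P^*\{F\le\lambda\}>0$. Then $\theta(|Pf|-\lambda)_+^2\le\operatorname{Var}_Pf$, so the means are bounded whenever the variances are.

**(III)** *The bootstrap in $\mathbf R^d$* (Bickel and Freedman (1981)). If $f_1,\dots,f_d\in L_2(P)$, then almost surely the conditional law of $(\hat\nu_nf_j)_{j\le d}$ converges weakly to the law of $(G_Pf_j)_{j\le d}$. This is Lindeberg's theorem, whose hypotheses follow from the strong law of large numbers.

**(IV)** *The Efron–Stein inequality* (Boucheron, Lugosi and Massart (2013), Theorem 3.1). Let $h,h_1,\dots,h_n$ be square integrable functions of $X_1,\dots,X_n$, with $h_i$ not depending on $X_i$. Then $\operatorname{Var}h\le\sum_iE(h-h_i)^2$.

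We begin by making the weights independent. Let $N_1,N_2,\dots$ be independent Poisson variables with mean 1. The coupling in the next proof is the usual one; see Klaassen and Wellner (1992).

**2.1. Lemma.** *For any $y_1,\dots,y_n$ in a seminormed space,*

$$\hat E\Big\|\sum_{i=1}^n(W_i-1)y_i\Big\|\le2\,\hat E\Big\|\sum_{i=1}^n(N_i-1)y_i\Big\|.$$

**Proof.** Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and let $K$ be an independent Poisson variable with mean $n$. We may take

$$W_i=\#\{j\le n:I_j=i\},\qquad N_i=\#\{j\le K:I_j=i\}.$$

Given $W=(W_1,\dots,W_n)$, the event $\{I_j=i\}$ has probability $W_i/n$ if $j\le n$ and $1/n$ if $j>n$. Summing over $j\le K$ and averaging over $K$, we get

$$\hat E(N_i-1\mid W)=\kappa\,(W_i-1),\qquad \kappa=\frac{\hat E(K\wedge n)}n=1-\frac{\hat E|K-n|}{2n}\ge\frac12.$$

Now apply Jensen's inequality. □

From here through Proposition 2.5, assume $\mathcal F\subset L_2(P)$, fix $\delta>0$ and write $\|\cdot\|$ for $\|\cdot\|_\delta$. Put

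$$Y_i=\delta_{X_i}-P,\qquad T_n=\sum_{i=1}^nY_i,\qquad \Psi_n=\hat E\Big\|\sum_{i=1}^n(N_i-1)Y_i\Big\|.$$

Note that $\|Y_i\|\le2F(X_i)+\delta$. Since $\sum_i(W_i-1)=0$, we may replace $\delta_{X_i}$ by $Y_i$ in (1.1). Lemma 2.1 then gives, for every realization of the data,

$$\hat E\|\hat\nu_n\|\le2n^{-1/2}\Psi_n.\tag{2.2}$$

The next lemma serves in both directions of the theorem. It is the familiar Chebyshev step from the proof of symmetrization for probabilities.

**2.2. Lemma.** *Let $a_1,\dots,a_n\in\mathbf R$, $D\subset\{1,\dots,n\}$ and $t>0$. Put $T=\sum_{i\le n}a_iY_i$, $V=\sum_{i\in D}a_iY_i$ and $\beta=1-\delta^2t^{-2}\sum_{i\le n}a_i^2$. Then*

$$\Pr\{\|T\|^*>t\mid X_i,\ i\in D\}\ge\beta\quad\text{a.s. on }\{\|V\|^*>2t\}.$$

**Proof.** Let $q$ be the version of the conditional probability obtained by integrating out the coordinates outside $D$. Fix values of $(X_i)_{i\in D}$ for which $\|V\|>2t$, and choose $f,g\in\mathcal F$ with $e_P(f,g)\le\delta$ and $|V(f-g)|>2t$. The variable $(T-V)(f-g)$ is centered and has variance at most $\delta^2\sum a_i^2$. By Chebyshev's inequality, $q\ge\beta$. Thus $\|V\|\le2t$ on the measurable set $\{q<\beta\}$, and hence $\|V\|^*\le2t$ a.s. on that set. □

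We now bound the mean of $\Psi_n$. Both halves of the argument adapt classical ones. The first is the blocking proof that the CLT forces tails of order $t^{-2}$. The second is a discrete form of the multiplier inequality of Fernique and Pisier. See Ledoux and Talagrand (1991, Chapter 10) and Giné and Zinn (1984).

**2.3. Proposition.** *There is an absolute constant $c$ such that, if $\delta\le\varepsilon/2$ and $\limsup_n\Pr^*\{\|\nu_n\|>\varepsilon\}<1/4$, then*

$$\limsup_n n^{-1/2}E\Psi_n^*\le c\,\varepsilon.$$

**Proof.** Choose $n_0$ with $\Pr\{\|T_n\|^*>\varepsilon n^{1/2}\}\le1/4$ for $n\ge n_0$. Let $n=km\ge n_0$ and $t=\varepsilon n^{1/2}$, and let $\tau$ be the first $l\ge1$ for which $\|T_{lm}\|^*>2t$. By Lemma 2.2,

$$\Pr\{\tau=l,\ \|T_n\|^*>t\}\ge\tfrac12\Pr\{\tau=l\},\qquad l\le k.$$

Summing over $l$ gives $\Pr\{\tau\le k\}\le1/2$. On $\{\tau>k\}$, the $k$ i.i.d. variables $\|T_{lm}-T_{(l-1)m}\|^*$, $l\le k$, are a.s. all at most $4t$. Hence $p=\Pr\{\|T_m\|^*>4t\}$ satisfies $e^{-kp}\ge(1-p)^k\ge1/2$, and so

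$$\Pr\{\|T_m\|^*>4\varepsilon(km)^{1/2}\}\le1/k\qquad\text{whenever }km\ge n_0.$$

Integrating this tail bound shows that $b(m)=E\|T_m\|^*$ is finite for every $m$. For $m\ge n_0$ it gives

$$b(m)\le4\varepsilon m^{1/2}\Big(1+\tfrac12\sum_{k\ge1}k^{-3/2}\Big)\le10\,\varepsilon m^{1/2}.$$

Therefore, for some finite $B$, we have $b(m)\le10\varepsilon m^{1/2}+Bm^{1/4}$ for all $m\ge0$.

Now group the indices by the value of the multiplier. The set $D_k=\{i\le n:N_i=k\}$ has expected size $np_k$, where $p_k=e^{-1}/k!$. By the triangle inequality, (I) and concavity,

$$E\Psi_n^*\le\sum_{k\ge0}|k-1|\,\hat E\,b(\#D_k)\le\sum_{k\ge0}|k-1|\big(10\varepsilon(np_k)^{1/2}+B(np_k)^{1/4}\big).$$

Both series converge. Take $c=10\sum_k|k-1|p_k^{1/2}$. □

The passage from the mean of $\Psi_n$ to its almost sure behavior depends on the following inequality. The device of applying (IV) to a power of a positive part is known; compare Boucheron, Bousquet, Lugosi and Massart (2005).

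**2.4. Lemma.** *Let $Z,Z_1,\dots,Z_n$ be bounded measurable functions of $X_1,\dots,X_n$, with $Z_i$ not depending on $X_i$. Let $u_i$ be a bounded measurable function of $X_i$ alone. Suppose that $\Delta_i=Z-Z_i$ satisfies*

$$0\le\Delta_i\le u_i,\qquad \sum_{i=1}^n\Delta_i\le Z\qquad\text{a.s.}\tag{2.3}$$

*Then*

$$E(Z-2EZ)_+^4\le64\sum_{i=1}^n\big(EZ\cdot Eu_i^3+Eu_i^4\big).$$

**Proof.** Put $h=(Z-2EZ)_+^2$ and $h_i=(Z_i-2EZ)_+^2$, so that $0\le h-h_i\le2h^{1/2}\Delta_i$. Since $Z\ge0$, Markov's inequality gives $\Pr\{h>0\}\le1/2$, whence $(Eh)^2\le\frac12Eh^2$. By (IV),

$$Eh^2\le2\operatorname{Var}h\le8E\Big(h\sum\Delta_i^2\Big)\le8(Eh^2)^{1/2}\Big(E\big(\textstyle\sum\Delta_i^2\big)^2\Big)^{1/2}.$$

Thus $Eh^2\le64E(\sum\Delta_i^2)^2$. By Cauchy–Schwarz and (2.3),

$$\Big(\sum\Delta_i^2\Big)^2\le\sum\Delta_i\,\sum\Delta_i^3\le Z\sum u_i^3.$$

Finally, $Z_i\le Z$ and $Z_i$ is independent of $u_i$, so

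$$E(Zu_i^3)\le E\big((Z_i+u_i)u_i^3\big)\le EZ\cdot Eu_i^3+Eu_i^4.\qquad□$$

Here is the form of the Ledoux–Talagrand–Zinn lemma that we need.

**2.5. Proposition.** *If $P(F^*)^2<\infty$ and $L=\limsup_nn^{-1/2}E\Psi_n^*<\infty$, then*

$$\limsup_nn^{-1/2}\Psi_n\le2\sqrt2\,L\qquad\text{a.s.}$$

**Proof.** The variables $U_i=2F^*(X_i)+\delta$ are i.i.d. and square integrable, and $\|Y_i\|\le U_i$. For fixed $n$ let

$$u_i=U_iI(U_i\le n^{1/2}),\qquad v_i=(N_i-1)Y_iI(U_i\le n^{1/2}),$$

$$\psi=\hat E\Big\|\sum_{j\le n}v_j\Big\|,\qquad \psi_i=\hat E\Big\|\sum_{j\le n,\,j\ne i}v_j\Big\|.$$

The multipliers are independent and centered. By Jensen's inequality, deleting terms from such a sum cannot increase its $\hat E$-mean norm. Hence $\psi_i\le\psi\le\Psi_n$, and $\Psi_n$ is nondecreasing in $n$. The triangle inequality, together with $\hat E|N_i-1|\le1$ and the identity $(n-1)\sum_jv_j=\sum_i\sum_{j\ne i}v_j$, gives

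$$\psi\le\psi_i+u_i,\qquad (n-1)\psi\le\sum_{i=1}^n\psi_i.$$

These inequalities pass to covers. So $Z=\psi^*$ and $Z_i=\psi_i^*$, which are bounded by $n^{3/2}$, satisfy (2.3). Since $EZ\le E\Psi_n^*=O(n^{1/2})$ and $u_i\le n^{1/2}$, Lemma 2.4 yields

$$E\Big(\frac{Z-2EZ}{n^{1/2}}\Big)_+^4\le Cn^{-1/2}\,E\big(U_1^3I(U_1\le n^{1/2})\big)$$

for all large $n$, with $C$ independent of $n$. The sum of the right side over $n=2^k$ is at most $4C\,EU_1^2$, because $\sum_k2^{-k/2}I(2^{k/2}\ge u)\le4/u$ for $u>0$. Therefore $n^{-1/2}(Z-2EZ)_+\to0$ a.s. along $n=2^k$.

Since $EU_1^2<\infty$, we have $n^{-1/2}\max_{i\le n}U_i\to0$ a.s. Thus, almost surely, $\Psi_n=\psi\le Z$ for all large $n$. It follows that $\limsup_k2^{-k/2}\Psi_{2^k}\le2L$ a.s., and the monotonicity of $\Psi_n$ finishes the proof. □

We turn to necessity. The hypothesis of the next proposition is implied by convergence in either of the two modes. Square integrability of the members of $\mathcal F$ is no longer assumed.

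**2.6. Proposition.** *Assume (M), and let $G$ have a Radon law on $\ell^\infty(\mathcal F)$. Suppose that $\hat EH(\hat\nu_n)\to EH(G)$ in probability for every bounded Lipschitz $H$ for which these conditional means are completion measurable. Then $\mathcal F\in CLT(P)$ and $G$ is a version of $G_P$.*

**Proof.** By bounded convergence, the finite dimensional distributions of $\hat\nu_n$ under the joint law of the data and the weights converge to those of $G$. Take $n=8m$, and let $A$ be the event that at least $m$ of the $W_i$ vanish. The number of vanishing weights is at most $n$ and has mean $n(1-1/n)^n\ge n/4$. Hence

$$\widehat{\Pr}(A)\ge1/8.\tag{2.4}$$

We first show that each $f\in\mathcal F$ is in $L_2(P)$. Let $\chi$ be the characteristic function of $f(X_1)$. Conditioning on $W$ and keeping only $m$ factors that come from omitted observations, we find

$$\big|\hat EE\exp(\mathrm is\hat\nu_nf)\big|\le1-\tfrac18\big(1-|\chi(sn^{-1/2})|^m\big).$$

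Fix $s>0$ with $|E\exp(\mathrm isG(f))|>15/16$. For large $m$ we get $|\chi(sn^{-1/2})|^m\ge1/2$, and therefore

$$mE\Big(1-\cos\frac{s(f(X_1)-f(X_2))}{(8m)^{1/2}}\Big)=m\big(1-|\chi(sn^{-1/2})|^2\big)\le\log4.$$

By Fatou's lemma $f(X_1)-f(X_2)$ is square integrable, and by Fubini's theorem so is $f$.

Now (III) shows that $G$ is a version of $G_P$. By (II), $(\mathcal F,e_P)$ is totally bounded and $\|G\|_\delta\to0$ a.s. as $\delta\to0$. It remains to prove (2.1).

Fix a value of $W$ in $A$, and a set $D$ of $m$ indices with $W_i=0$. Apply Lemma 2.2 with $a_i=W_i-1$ and $t=\varepsilon n^{1/2}$. Here $T=n^{1/2}\hat\nu_n$, and $V=-\sum_{i\in D}Y_i$ is a copy of $-m^{1/2}\nu_m$. Since $2\sqrt8<6$, integration over the data gives

$$\Pr\{\|\hat\nu_n\|_\delta>\varepsilon\}\ge\Big(I_A-\frac{\delta^2}{n\varepsilon^2}\sum_{i=1}^n(W_i-1)^2\Big){\Pr}^*\{\|\nu_m\|_\delta>6\varepsilon\}.$$

The left side needs no star, by (M). The inequality also holds, trivially, when $W$ is not in $A$. Average over $W$, using (2.4) and $\hat E\sum(W_i-1)^2=n-1$. For $\delta\le\varepsilon/4$ this gives

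$${\Pr}^*\{\|\nu_m\|_\delta>6\varepsilon\}\le16\,\hat E\Pr\{\|\hat\nu_{8m}\|_\delta>\varepsilon\}.\tag{2.5}$$

By (M), the hypothesis applies to bounded Lipschitz functions of $\|\cdot\|_\delta$. So $\|\hat\nu_n\|_\delta$ converges in distribution to $\|G\|_\delta$ under the joint law. The upper limit in $m$ of the right side of (2.5) is thus at most $16\Pr\{\|G\|_\delta\ge\varepsilon\}$, which tends to zero with $\delta$. □

We can now prove the almost sure theorem of Giné and Zinn. The limit need not be assumed Gaussian.

**2.7. Theorem.** *Let $\mathcal F$ satisfy (1.2) and (M); for (M) it suffices that $\mathcal F\in M(P)$. The following are equivalent:*

*(a) $\mathcal F\in CLT(P)$ and $\int F^2dP<\infty$;*

*(b) there is a Radon law on $\ell^\infty(\mathcal F)$, not depending on the data, to which the conditional law of $\hat\nu_n$ converges weakly, $P^{\mathbf N}$-a.s.*

*The limit is then the law of $G_P$. The implication (a) $\Rightarrow$ (b) holds without (M), if $F$ is replaced by $F^*$.*

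**Proof.** (a) $\Rightarrow$ (b). Let $\varepsilon>0$. By (II) we can choose $\delta$ so that the hypotheses of Proposition 2.3 hold and $E(2\wedge\|G_P\|_\delta)\le\varepsilon$. We can also choose a map $\pi:\mathcal F\to\mathcal F$ with finite range $\{f_1,\dots,f_d\}$ such that $e_P(f,\pi f)\le\delta$ for all $f$.

Let $r_n$ be the bounded Lipschitz distance, for the maximum norm on $\mathbf R^d$, between the conditional law of $(\hat\nu_nf_j)_{j\le d}$ and the law of $(G_Pf_j)_{j\le d}$. It is measurable and at most 2, and $r_n\to0$ a.s. by (III). Every $H$ in the definition of $d_n$ satisfies $|H(x)-H(x\circ\pi)|\le2\wedge\|x\|_\delta$. So, by (2.2),

$$d_n(G_P)\le2n^{-1/2}\Psi_n+r_n+\varepsilon.\tag{2.6}$$

Propositions 2.3 and 2.5 now give $\limsup_nd_n(G_P)\le(4\sqrt2\,c+1)\varepsilon$ a.s. Let $\varepsilon\to0$ along a sequence.

(b) $\Rightarrow$ (a). Let $G$ have the limit law. Proposition 2.6 shows that $\mathcal F\in CLT(P)$ and identifies $G$. To treat $F$, choose $\lambda>0$ with $\Pr\{\|G\|_{\mathcal F}\ge\lambda\}<1/5$. For almost every data sequence,

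$$\widehat{\Pr}\{\|\hat\nu_n\|_{\mathcal F}\ge\lambda\}<1/5\quad\text{for all large }n.$$

Let $\hat\nu_n'$ be obtained from $\hat\nu_n$ by exchanging $W_1$ and $W_n$. It has the same conditional law as $\hat\nu_n$, and

$$\hat\nu_n-\hat\nu_n'=n^{-1/2}(W_n-W_1)(\delta_{X_n}-\delta_{X_1}).\tag{2.7}$$

Given any positive value of $W_1+W_n$, the probability that $W_1=W_n$ is at most $1/2$. Also $\widehat{\Pr}\{W_1+W_n=0\}=(1-2/n)^n\le e^{-2}$. Hence

$$\widehat{\Pr}\{W_1\ne W_n\}\ge\tfrac12(1-e^{-2})>2/5.$$

So for every large $n$ there is a value of $W$ with $W_1\ne W_n$ for which both $\hat\nu_n$ and $\hat\nu'_n$ have norm less than $\lambda$. By (2.7), $F(X_n)\le F(X_1)+2\lambda n^{1/2}$. Thus, almost surely, $F(X_n)\le3\lambda n^{1/2}$ for all large $n$. The variables $F(X_n)$ are measurable by (M), and independent. The Borel–Cantelli lemma gives $\sum_nP\{F^2>9\lambda^2n\}<\infty$, that is, $\int F^2dP<\infty$. □

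**2.8. Remark.** The proof of Proposition 2.5 uses neither the Poisson distribution nor the centering of the $Y_i$. After scaling, it applies to any i.i.d. centered integrable multipliers, and to $\delta_{X_i}$ in place of $Y_i$. It therefore also proves the Ledoux–Talagrand–Zinn lemma in the form quoted by Giné and Zinn (1990, Lemma 2.3).

## 3. The bootstrap CLT in probability

Following Giné and Zinn, we express convergence in probability of the conditional laws through the distance $d_n$. No further estimates are needed.

**3.1. Theorem.** *Let $\mathcal F$ satisfy (1.2) and (M). The following are equivalent:*

*(a) $\mathcal F\in CLT(P)$;*

*(b) there is a $G$ with Radon law on $\ell^\infty(\mathcal F)$, not depending on the data, such that $d_n(G)\to0$ in outer probability.*

*In that case $G$ is a version of $G_P$. The implication (a) $\Rightarrow$ (b) holds without (M).*

**Proof.** (a) $\Rightarrow$ (b). The derivation of (2.6) did not use the integrability of $F$. Take covers and expectations in (2.6). By Proposition 2.3 and bounded convergence for $r_n$,

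$$\limsup_nE\,d_n(G_P)^*\le(2c+1)\varepsilon$$

for every $\varepsilon>0$. Markov's inequality gives (b).

(b) $\Rightarrow$ (a). Every bounded Lipschitz function is a multiple of one of those in the definition of $d_n$. So Proposition 2.6 applies. □
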